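\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\bth}{\overline{\theta}}
\allowdisplaybreaks

\title[A short proof of a PAC-Bayesian oracle inequality]
{A Short Proof of the PAC-Bayesian Oracle Inequality for
Randomized Empirical Risk Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the main theorem of Alquier
\cite{Alq08}: for a bounded loss, Catoni's rule for selecting among
randomized estimators adapts to the margin and to the dimension.
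The proof uses two elementary exponential moments, an exact formula
for the empirical complexity, and the fact that the selected estimator
is at least as good as any candidate reached by two steps of the
comparison map. It needs no variational formula, no concentration of
the empirical variance and no optimization of a margin function.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the choice, from the data, of the model and the
temperature of a Gibbs estimator. We begin with the setting.

\subsection{General notations}

The observations $Z_1,\dots,Z_N$ are independent, and may have different
laws. The loss $(\theta,z)\mapsto\ell_\theta(z)$, $\theta\in\Theta$, is
measurable with values in $[0,C]$. Probabilities and the expectation $\E$
refer to the sample and to all the random draws made afterwards.

\begin{dfn}[Risk functions]
For fixed $\theta,\theta'\in\Theta$, write
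$X_n=\ell_\theta(Z_n)-\ell_{\theta'}(Z_n)$ and
\[
r(\theta)=\frac1N\sum_{n=1}^N\ell_\theta(Z_n),\qquad
R(\theta)=\E\,r(\theta),\qquad
V(\theta,\theta')=\frac1N\sum_{n=1}^N\E X_n^2 .
\]
The relative risks are $r'(\theta,\theta')=r(\theta)-r(\theta')$ and
$R'(\theta,\theta')=R(\theta)-R(\theta')$.
\end{dfn}

For a probability measure $\pi$, we write $\pi(f)=\int f\,d\pi$, and
$\pi_{\exp(f)}$ is the measure with density $e^f/\pi(e^f)$ with respect
to $\pi$. The minimum of the empty set is $+\infty$.

\subsection{Model selection from the PAC-Bayesian point of view}

PAC-Bayesian bounds, as developed by McAllester \cite{McA}, measure the
complexity of a randomized estimator by comparing its law with a prior.
Catoni \cite{Cat03,Cat07} showed that a logarithmic factor can be saved by
using the localized prior $\pi_{\exp(-\beta R)}$, and that the resulting
complexity can be bounded from the data. Empirical bounds on the
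difference of two risks, and estimators built on them, were studied by
Audibert \cite{Aud} and by Catoni \cite[Chapter 2]{Cat07}. The selection
rule considered here is Catoni's, and is in the spirit of Lepski's method
\cite{Lep}. Catoni proved that in classification it adapts to the margin
assumption of Mammen and Tsybakov \cite{MT}. Alquier
\cite[Theorem 3.2]{Alq08} obtained the corresponding theorem for a general
bounded loss and for single draws near the empirical risk minimizers.
This is the theorem we prove.

For a Gibbs estimator with a prescribed temperature, simple localized
bounds are available: see Zhang \cite{Zha}, Alquier \cite{Alq24}, and
Khribch and Alquier \cite{KA}. The theorem requires more, since one must
also bound the empirical complexity from above and follow the selection
rule. For these tasks we know of no simplification of the arguments in
\cite{Alq08,Cat07}.

\subsection{Logarithmic transform and truncation of the risk}

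For $\alpha>0$, let $\Phi_\alpha(y)=-\alpha^{-1}\log(1-\alpha y)$ if
$y<1/\alpha$, and $\Phi_\alpha(y)=+\infty$ otherwise. This function is
convex and $\Phi_\alpha(y)\ge y$. Its inverse
$\Phi_\alpha^{-1}(y)=(1-e^{-\alpha y})/\alpha\le y$ is increasing on
$\mathbb R$. We set $\Phi_\alpha^{-1}(+\infty)=+\infty$, so that infinite
terms play no role in the minima below.

\begin{dfn}
For $\lambda>0$, let
\[
r_\lambda(\theta,\theta')=\frac1N\sum_{n=1}^N\Phi_{\lambda/N}(X_n),\qquad
R_\lambda(\theta,\theta')=\frac1N\sum_{n=1}^N
\E\Bigl(X_n\wedge\frac N\lambda\Bigr).
\]
As in \cite{Alq08}, $\Delta_\lambda$ is any non-random measurable upper
bound on the truncation error $R'-R_\lambda\ge0$. For $\lambda\le N/C$
this error vanishes and we take $\Delta_\lambda=0$. Finally,
\[
Y_\lambda=r_\lambda+\Delta_\lambda-R'.
\]
\end{dfn}

By convexity,
\begin{equation}\label{convex}
r_\lambda\ge\Phi_{\lambda/N}(r')\ge r',
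\qquad\text{and so}\qquad Y_\lambda\ge r'-R'.
\end{equation}

\subsection{Main tool}

Independence of the observations enters only through the next lemma. Its
first part is the starting point of \cite{Alq08}. Exponential moments of
such logarithmic sums are also used in \cite{Cat12,SAAC}.

\begin{lemma}\label{moments}
Fix $\theta,\theta'\in\Theta$ and $\lambda>0$. Then
\begin{equation}\label{lower}
\E e^{-\lambda r_\lambda}\le e^{-\lambda\Phi_{\lambda/N}(R_\lambda)},
\qquad\text{and so}\qquad \E e^{-\lambda Y_\lambda}\le1 .
\end{equation}
If $\lambda\le N/(2C)$, then also
\begin{equation}\label{upper}
\E e^{\lambda Y_\lambda}\le e^{2\lambda^2V/N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=\lambda/N$. By the arithmetic-geometric mean inequality,
\[
\E e^{-\lambda r_\lambda}=\prod_n\E(1-\alpha X_n)_+
\le(1-\alpha R_\lambda)^N=e^{-\lambda\Phi_\alpha(R_\lambda)}
\le e^{-\lambda(R'-\Delta_\lambda)}.
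\]
If $\lambda\le N/(2C)$, use $(1-y)^{-1}\le1+y+2y^2$ for $y\le1/2$ to get
\[
\E e^{\lambda r_\lambda}=\prod_n\E(1-\alpha X_n)^{-1}
\le\prod_n\bigl(1+\alpha\E X_n+2\alpha^2\E X_n^2\bigr)
\le e^{\lambda R'+2\lambda^2V/N}.\qedhere
\]
\end{proof}

\subsection{Main results of the paper}

In \cite{Alq08}, the statistic $r_\lambda$ is split into an empirical risk
and an empirical variance. The risk of a Gibbs draw, the empirical
variance and the empirical complexity are bounded in three separate
lemmas. These are combined, with repeated optimizations of a margin
function, in each of the four cases of a selection theorem quoted from
\cite{Cat07}.

We never split $r_\lambda$. In Section \ref{localized} this gives an exact
formula for the empirical complexity, and a two-sided estimate of the
bound used to compare estimators. The same formula lets a single
exponential moment control both the risk and the complexity of a
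well-chosen estimator. In Section \ref{selection}, one inequality replaces
the four cases, and the oracle inequality is stated as Theorem \ref{main}.
Section \ref{proofs} contains the proofs. Besides Lemma \ref{moments},
they use only the inequalities of Jensen, H\"older and Markov.

\section{Localized complexity and a two-sided relative bound}
\label{localized}

\subsection{The randomized estimators}

We are given a finite family of models $\Theta_i\subset\Theta$, $i\in I$,
with priors $\pi^i$ on $\Theta_i$ and positive weights $\mu(i)$ of sum
one. Fix $\varepsilon\in(0,1/4)$, $q\in(0,1]$ and a constant $\zeta>1$.
Let
\[
G=\{2^0,2^1,\dots,2^{\lfloor\log_2N\rfloor}\},\qquad
m=|G|\le1+\log_2N .
\]

\begin{dfn}
A \emph{candidate} is a pair $t=(i,\beta)\in I\times G$. Put
\[
g_t=\pi^i_{\exp(-\beta R)},\qquad \hat g_t=\pi^i_{\exp(-\beta r)}.
\]
Let $\rho_t$ be $\hat g_t$ conditioned on
$\{r\le\inf_{\Theta_i}r+p\}$, where $p\ge0$ is the least number for which
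this set has $\hat g_t$-mass at least $q$. Given the sample, the
parameters $\tth_t\sim\rho_t$ are drawn independently.
\end{dfn}

All we need to know about $\rho_t$ is that, outside a null set which we
discard,
\begin{equation}\label{density}
\frac{d\rho_t}{d\hat g_t}\le\frac1q,\qquad
\frac{d\rho_t}{d\hat g_t}(\tth_t)\ge1 .
\end{equation}
As an argument of a function of the parameters, $t$ stands for $\tth_t$.
For instance, $R'(t,u)=R(\tth_t)-R(\tth_u)$.

\subsection{An exact formula for the empirical complexity}

\begin{dfn}
For $t=(i,\beta)$ and $\gamma>\beta$, let
\[
\cD_\gamma(t)=\Bigl(1-\frac\beta\gamma\Bigr)^{-1}
\biggl\{\log\frac{d\rho_t}{d\hat g_t}(\tth_t)
+\log\int e^{\beta(r_\gamma+\Delta_\gamma-r')(\tth_t,\theta')}
\,\hat g_t(d\theta')\biggr\}.
\]
With $L_t=\log\frac{3m^2}{\varepsilon\mu(i)}$, the \emph{complexity} of
$t$ is
\[
\cC(t)=\min_{\gamma\in G,\ \gamma\ge\zeta\beta}
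\biggl\{\cD_\gamma(t)+
\Bigl(\frac\beta{\gamma-\beta}+\frac1{\zeta-1}+1\Bigr)L_t\biggr\}.
\]
\end{dfn}

By \eqref{convex} and \eqref{density}, $\cD_\gamma(t)\ge0$. This quantity
is the empirical substitute for
\[
K_t=\log\frac{d\rho_t}{dg_t}(\tth_t),
\]
and the two are related by an identity.

\begin{lemma}\label{identity}
For $t=(i,\beta)$ and $\gamma>\beta$,
\[
\Bigl(1-\frac\beta\gamma\Bigr)\cD_\gamma(t)
=K_t+\log\int e^{\beta Y_\gamma(\tth_t,\theta')}\,g_t(d\theta').
\]
\end{lemma}

\begin{proof}
For any bounded measurable $f$, the normalizing constants cancel in
\[
\frac{d\rho_t}{d\pi^i_{\exp(-\beta f)}}(\theta)\,
e^{-\beta[f(\theta)-f(\theta')]}\,\pi^i_{\exp(-\beta f)}(d\theta')
=\frac{d\rho_t}{d\pi^i}(\theta)\,\pi^i(d\theta').
\]
This measure is therefore the same for $f=r$ and $f=R$. Integrate
$e^{\beta(r_\gamma+\Delta_\gamma)(\theta,\theta')}$ against it, at
$\theta=\tth_t$.
\end{proof}

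\subsection{Comparison of two candidates}

\begin{dfn}\label{defB}
For $t=(i,\beta)$ and $u=(i',\beta')$, let
$L_{t,u}=\log\frac{3m^5}{\varepsilon\mu(i)\mu(i')}$ and
\begin{align*}
\pen(t,u)&=\min_{\substack{\gamma,\gamma'\in G\\
\gamma>\beta,\ \gamma'>\beta'}}
\biggl\{\cD_\gamma(t)+\cD_{\gamma'}(u)
+\Bigl(1+\frac\beta{\gamma-\beta}+\frac{\beta'}{\gamma'-\beta'}\Bigr)
L_{t,u}\biggr\},\\
B(t,u)&=\min_{\lambda\in G,\ \lambda\le N/C}
\Phi_{\lambda/N}^{-1}\Bigl(r_\lambda(t,u)+\frac{\pen(t,u)}\lambda\Bigr).
\end{align*}
\end{dfn}

Since $\pen>0$, \eqref{convex} gives, for all $t,u$,
\begin{equation}\label{strict}
B(t,u)>r'(t,u).
\end{equation}

\begin{rmk}[Correspondence with the original definitions]\label{reading}
These are the functions $\cD$, $B$ and $\cC$ of
\cite[Theorems 2.2 and 2.5, Definition 2.3]{Alq08}, with the choices made
there for the main theorem: $a=1$ and $\nu$ uniform on $G$. Two points
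need to be made explicit.

First, $r_\lambda$ is written there as
$r'+\frac\lambda{2N}v_{1,\lambda/N}$. The factor $\lambda/N$ before the sum
in the definition of $v$ is a misprint for $1/N$, as comparison with
Theorem 1.3 of that paper shows.

Second, $B$ is obtained there as a bound on $R_\lambda$ and then used as a
bound on $R'$. This presupposes $\lambda\le N/C$, which we have written
into the definition. The condition is automatic if $C\le1$. For general
$C$, the Appendix shows that the theorem would be false if it were simply
omitted.
\end{rmk}

\begin{thm}\label{twosided}
With probability at least $1-\varepsilon$, for all candidates $t\ne u$,
\begin{equation}\label{valid}
R'(t,u)\le B(t,u),
\end{equation}
and, for every $\lambda\in G$ with $\lambda\le N/(2C)$,
\begin{equation}\label{sharp}
B(t,u)\le R'(t,u)+\frac{2\lambda}NV(t,u)+\frac{5[\cC(t)+\cC(u)]}\lambda .
\end{equation}
\end{thm}

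Inequality \eqref{valid} is due to Alquier \cite[Theorem 2.5]{Alq08}; it
also holds for $t=u$, by \eqref{strict}. Both inequalities are proved in
subsection \ref{prooftwosided}.

\section{Application: model selection}\label{selection}

\subsection{Selection algorithm}

\begin{dfn}
List the candidates as $t^1,\dots,t^M$, with
$\cC(t^1)\le\dots\le\cC(t^M)$. Let $\tilde B(t,u)$ be the infimum of
$\sum_{k=1}^hB(t_{k-1},t_k)$ over all chains of candidates
$t=t_0,\dots,t_h=u$ with $h\ge1$. Put
\[
s(k)=\min\{j:\tilde B(t^k,t^j)>0\},\qquad
\hat k=\min(\arg\max s),\qquad \hat t=t^{\hat k}.
\]
The selected estimator is $\tth_{\hat t}$.
\end{dfn}

\subsection{Two comparisons suffice}

The following statement is deterministic. It is proved in subsection
\ref{prooftwosteps}.

\begin{thm}\label{twosteps}
We have $s(k)\le k$ for all $k$. If \eqref{valid} holds for all pairs, then
\[
R(\hat t\,)\le R\bigl(t^{s(s(j))}\bigr),\qquad j=1,\dots,M.
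\]
\end{thm}

Now a step from $k$ to $s(k)$ does not increase the complexity, and by
\eqref{sharp} it cannot increase the risk by much. It will thus be enough
to exhibit one candidate whose risk and complexity are both small.

\subsection{Theoretical bound}

\begin{thm}[{Alquier \cite[Theorem 3.2]{Alq08}}]\label{main}
Let $\bth$ minimize $R$ on $\Theta$, and let $\bth_i$ minimize $R$ on
$\Theta_i$. Suppose that, for some $\kappa\ge1$, $c>0$ and $d_i\ge0$,
\begin{align}
V(\theta,\bth)^\kappa&\le c\,R'(\theta,\bth)
&&\text{for all }\theta\in\Theta,\label{margin}\\
\xi\bigl[\pi^i_{\exp(-\xi R)}(R)-R(\bth_i)\bigr]&\le d_i
&&\text{for all }\xi>0,\ i\in I.\label{dimension}
\end{align}
Put
\begin{gather*}
H_i=d_i+\log\frac1q+\log\frac{1+\log_2N}{\varepsilon\mu(i)},\\
\delta_i=\max\Biggl\{
\biggl(\frac{R'(\bth_i,\bth)^{1/\kappa}H_i}N\biggr)^{1/2},\
\biggl(\frac{H_i}N\biggr)^{\frac\kappa{2\kappa-1}}\Biggr\}.
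\end{gather*}
There is a constant $A$, depending only on $\kappa,c,C$ and on the fixed
constant $\zeta$, such that with probability at least $1-2\varepsilon$,
\[
R(\tth_{\hat t})\le\min_{i\in I}\bigl\{R(\bth_i)+A\delta_i\bigr\}.
\]
\end{thm}

The proof is in subsection \ref{proofmain}.

\begin{rmk}[Constants]
The original statement has probability $1-4\varepsilon$, and is empty for
$\varepsilon\ge1/4$. There too $\zeta$ is a fixed constant of the
algorithm and enters the bound, although the notation does not show it.
An explicit value of $A$ is given in \eqref{constants}.
\end{rmk}

\begin{rmk}[Chains are not needed]
We use only three properties of $\tilde B$: it is at most $B$, it is
positive on the diagonal, and it is at least $R'$ under \eqref{valid}.
Theorem \ref{main} therefore also holds for the simpler rule in which $B$
replaces $\tilde B$.
\end{rmk}

\section{Conclusion}

The oracle inequality follows from three facts: the bound $B$ estimates
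risk differences from both sides, one candidate is good, and the selected
estimator does as well as a candidate two steps away from that one. Lemma
\ref{identity} serves for the first two. The third is a property of any
map $s$ with $s(k)\le k$.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{twosided}}\label{prooftwosided}

We use the usual change of measure: in the expectation of a nonnegative
quantity, a factor $e^{-K_t}$ turns $\rho_t$ into a restriction of the
non-random measure $g_t$, after which Tonelli's theorem applies.

Let $t=(i,\beta)$ and $\gamma>\beta$. By Lemma \ref{identity}, Jensen's
inequality and \eqref{lower},
\begin{align*}
\E\exp\Bigl\{\frac{\gamma-\beta}\beta\bigl[K_t-\cD_\gamma(t)\bigr]\Bigr\}
&=\E\biggl[e^{-K_t}\Bigl(\int e^{\beta Y_\gamma(\tth_t,\theta')}
g_t(d\theta')\Bigr)^{-\gamma/\beta}\biggr]\\
&\le\iint\E e^{-\gamma Y_\gamma(\theta,\theta')}
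\,g_t(d\theta)\,g_t(d\theta')\le1 .
\end{align*}
Since $\sum_t\sum_{\gamma\in G}e^{-L_t}=\varepsilon/3$, Markov's inequality
shows that, outside an event of probability at most $\varepsilon/3$, we
have $K_t\le\cD_\gamma(t)+\frac\beta{\gamma-\beta}L_t$ for all $t$ and all
$\gamma>\beta$ in $G$. As $L_t,L_u\le L_{t,u}$, this implies
\begin{equation}\label{Kpen}
K_t+K_u+L_{t,u}\le\pen(t,u)\qquad\text{for all }t,u.
\end{equation}

Next, for $\lambda\in G$, let $F(\theta,\theta')$ be one of the functions
\[
e^{\lambda[\Phi_{\lambda/N}(R')-r_\lambda]}\quad
\Bigl(\lambda\le\frac NC\Bigr),\qquad
e^{\lambda Y_\lambda-2\lambda^2V/N}\quad
\Bigl(\lambda\le\frac N{2C}\Bigr),
\]
the first being read as $0$ where $r_\lambda=+\infty$. By Lemma
\ref{moments}, $\E F(\theta,\theta')\le1$ for fixed $\theta,\theta'$. For
$t\ne u$ the two draws are conditionally independent, so
$\E[F(t,u)e^{-K_t-K_u}]\le1$. There are at most $2m$ functions $F$, and
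$2m\sum_{t,u}e^{-L_{t,u}}\le2\varepsilon/3$. Markov's inequality and
\eqref{Kpen} thus give, with probability at least $1-\varepsilon$,
\[
\log F(t,u)\le\pen(t,u)\qquad\text{for all $F$ and all }t\ne u.
\]
For the first family of functions, this yields \eqref{valid}. For the
second, together with $\Phi_\alpha^{-1}(y)\le y$, it yields
\[
B(t,u)\le r_\lambda(t,u)+\frac{\pen(t,u)}\lambda
\le R'(t,u)+\frac{2\lambda}NV(t,u)+\frac{2\pen(t,u)}\lambda .
\]

It remains to check that $\pen(t,u)\le\frac52[\cC(t)+\cC(u)]$ when the
right side is finite. In $\pen(t,u)$, take the values $\gamma,\gamma'$ that
achieve $\cC(t)$ and $\cC(u)$. The coefficient of $L_{t,u}$ is then at most
$2(1+\frac1{\zeta-1})$. Since $L_{t,u}\le\frac54(L_t+L_u)$ and $\cD\ge0$,
the claim follows. \qed

\subsection{Proof of Theorem \ref{twosteps}}\label{prooftwosteps}

The sum of $r'$ along a closed chain is zero. Hence \eqref{strict} gives
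$\tilde B(t,t)\ge\min_{u,u'}(B-r')(u,u')>0$, and so $s(k)\le k$.
Similarly, summing \eqref{valid} along chains gives $R'\le\tilde B$.

Let $k=s(j)$ and $l=s(k)$, so that $l\le k\le s(\hat k)$. If $l<s(\hat k)$,
then $R'(\hat t,t^l)\le\tilde B(\hat t,t^l)\le0$. Otherwise
$l=k=s(\hat k)$, so $k$ maximizes $s$. Then
$\hat k\le k=s(\hat k)\le\hat k$, which means that $t^l=\hat t$. \qed

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

Let $b$ be the least power of two with $b\ge\max(4,\zeta)$, and put
\begin{equation}\label{constants}
z=\frac{\zeta+1}{\zeta-1},\qquad
\eta=\min\Bigl\{1,\frac1{2C},\frac1{96c^{1/\kappa}}\Bigr\},\qquad
A=\frac{(C+96)b+396z}\eta .
\end{equation}
Fix an index $i$ that minimizes $R(\bth_i)+A\delta_i$. This index is not
random. Write $H=H_i>1$, $\delta=\delta_i$ and
\[
x(\theta)=\max\bigl\{\delta,\,R'(\theta,\bth_i)\bigr\},
\qquad\theta\in\Theta .
\]
If $\delta\ge\eta/b$, then $A\delta\ge C$ and there is nothing to prove.
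So assume $\delta<\eta/b$. We shall show that $x(\hat t\,)\le A\delta$.

\medskip
\noindent\textbf{Step 1: choice of the temperature.}
Let $a=R'(\bth_i,\bth)$. By the definition of $\delta$,
\begin{equation}\label{delta}
a^{1/\kappa}\le\frac{N\delta^2}H,\qquad
\delta^{1/\kappa}\le\frac{N\delta^2}H .
\end{equation}
As $\delta<1$, the second inequality gives $H/\delta\le N$. Therefore
$b<\eta H/\delta\le\eta N$. Let $\gamma$ be the power of two such that
\[
\frac{\eta H}{2\delta}<\gamma\le\frac{\eta H}\delta,
\]
and let $\beta=\gamma/b$. Then $\beta,\gamma\in G$, $\gamma\le N/(2C)$ and
$\beta\delta\le H/4$.

From \eqref{margin}, $x\ge\delta$ and \eqref{delta},
\[
V(\theta,\bth)
\le c^{1/\kappa}\bigl[a^{1/\kappa}+x(\theta)^{1/\kappa}\bigr]
\le c^{1/\kappa}\bigl[a^{1/\kappa}+\delta^{1/\kappa}\bigr]
\frac{x(\theta)}\delta
\le2c^{1/\kappa}\frac{N\delta}H\,x(\theta).
\]
Since $V(\theta,\theta')\le2V(\theta,\bth)+2V(\theta',\bth)$, the choice of
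$\eta$ gives
\begin{equation}\label{variance}
\frac{2\gamma}NV(\theta,\theta')\le\frac{x(\theta)+x(\theta')}{12}
\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}

\medskip
\noindent\textbf{Step 2: one good candidate.}
Let $t_*=(i,\beta)$, $g=g_{t_*}$ and $h=d\rho_{t_*}/dg$. We bound the risk
and the complexity of $t_*$ together, through
\[
W=\Bigl(1-\frac\beta\gamma\Bigr)\cD_\gamma(t_*)+\frac\beta4\,x(t_*).
\]
Apply Jensen's inequality to the normalizing constant of $\hat g_{t_*}$, as
is customary for posterior distributions (compare \cite[Lemma 8.1]{GGV}).
With \eqref{density} and \eqref{convex}, this gives
\[
h(\theta)^2
\le\frac1{q^2}\Bigl(\int e^{-\beta(r'-R')(\theta'',\theta)}
g(d\theta'')\Bigr)^{-2}
\le\frac1{q^2}\int e^{2\beta Y_\gamma(\theta'',\theta)}g(d\theta'').
\]
In $\E e^W$, one factor $h$ comes from the law of the draw and another from
Lemma \ref{identity}. Hence
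\begin{align*}
\E e^W
&=\E\iint h(\theta)^2\,
e^{\beta Y_\gamma(\theta,\theta')+\beta x(\theta)/4}
\,g(d\theta)g(d\theta')\\
&\le\frac1{q^2}\iiint
\E\Bigl[e^{\beta Y_\gamma(\theta,\theta')
+2\beta Y_\gamma(\theta'',\theta)}\Bigr]
e^{\beta x(\theta)/4}\,g(d\theta)g(d\theta')g(d\theta'').
\end{align*}
Since $3\beta\le\gamma$, H\"older's inequality, \eqref{upper} and
\eqref{variance} bound the inner expectation by
\[
\bigl[\E e^{\gamma Y_\gamma(\theta,\theta')}\bigr]^{\beta/\gamma}
\bigl[\E e^{\gamma Y_\gamma(\theta'',\theta)}\bigr]^{2\beta/\gamma}
\le e^{\beta[3x(\theta)+x(\theta')+2x(\theta'')]/12}.
\]
As $x\ge0$, it follows that $\E e^W\le q^{-2}g(e^{\beta x/2})^3$.

On $\Theta_i$ we have $x\le\delta+R-R(\bth_i)$. As in \cite{Cat07,Alq08},
we use \eqref{dimension} by integrating the derivative of
$\xi\mapsto\log\pi^i(e^{-\xi[R-R(\bth_i)]})$:
\[
\log g(e^{\beta x/2})
\le\frac{\beta\delta}2+\int_{\beta/2}^\beta
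\bigl[\pi^i_{\exp(-\xi R)}(R)-R(\bth_i)\bigr]d\xi
\le\frac H8+d_i\log2 .
\]
By Markov's inequality, with probability at least $1-\varepsilon$,
\[
W\le2\log\frac1q+d_i\log8+\log\frac1\varepsilon+\frac{3H}8\le3H .
\]
Both terms of $W$ are nonnegative. Moreover $1-\beta/\gamma\ge3/4$,
$\gamma\ge\zeta\beta$, and $L_{t_*}\le2H$ because $3<1/\varepsilon$. On
this event, therefore,
\begin{equation}\label{good}
x(t_*)\le\frac{12bH}\gamma,\qquad
\cC(t_*)\le\cD_\gamma(t_*)+zL_{t_*}\le4H+2zH\le6zH .
\end{equation}

\medskip
\noindent\textbf{Step 3: two comparisons.}
With probability at least $1-2\varepsilon$, both \eqref{good} and the
conclusions of Theorem \ref{twosided} hold. Work on this event and write
$t_*=t^j$. For $k\le j$, let $t=t^k$ and $u=t^{s(k)}$. Since
$s(k)\le k\le j$, both have complexity at most $6zH$. If $u\ne t$, then
\eqref{sharp} with $\lambda=\gamma$ and \eqref{variance} give
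\[
0<\tilde B(t,u)\le B(t,u)
\le R'(t,u)+\frac{x(t)+x(u)}{12}+\frac{60zH}\gamma .
\]
Hence $x(u)\le x(t)+[x(t)+x(u)]/12+60zH/\gamma$, and so
\[
x(u)\le2x(t)+\frac{66zH}\gamma .
\]
This is trivially true for $u=t$ as well. Apply it with $k=j$ and with
$k=s(j)$. By Theorem \ref{twosteps}, \eqref{good} and
$H/\gamma\le2\delta/\eta$,
\[
x(\hat t\,)\le x\bigl(t^{s(s(j))}\bigr)
\le4x(t_*)+\frac{198zH}\gamma
\le(48b+198z)\frac{2\delta}\eta\le A\delta .
\]
This proves the theorem. \qed

\section*{Appendix: the range of the truncation parameter}

This appendix justifies the last claim of Remark \ref{reading}, and is not
used above. Suppose that the condition $\lambda\le N/C$ is removed from
Definition \ref{defB}. We show that the oracle inequality then fails.

Take $C=300$, $\zeta=2$, $q=1$, $\varepsilon=1/8$, and let $N$ be a large
power of two. Let the $Z_n$ be uniform on $\{1,\dots,2N\}$. The parameters
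are a point $0$, with $\ell_0=100$, and the subsets $S$ of $\{1,\dots,2N\}$
of size $N$, with $\ell_S$ equal to $0$ on $S$ and to $300$ elsewhere. Each
parameter forms a model by itself. Put $\mu(0)=1/2$ and
$\mu(S)=\frac12\binom{2N}N^{-1}$. Since $R(0)=100$ and $R(S)=150$, the
assumptions hold with $\kappa=1$, $c=300^2/50$ and $d_i=0$. Taking
$\Delta_\gamma(\theta,\theta)=0$, we have $\cD=0$.

The $m-1$ candidates $(0,\beta)$ with $\beta<N$ have complexity
$O(\log m)$. All the others have complexity at least $N\log2$, so these
$m-1$ come first in the list. Some set $S$ contains the whole sample. For
$t=(S,1)$ and $u=(0,\beta)$ with $\beta<N$,
\[
r_N(t,u)+\frac{\pen(t,u)}N\le-\log101+\frac{3L_{t,u}}N
\le-\log101+\log64+o(1)<0 .
\]
Thus $B(t,u)<0$, and $\max s\ge m$. The proof that $s(k)\le k$ is
unaffected, so $\hat k\ge m$. Also $\hat t\ne(0,N)$, because
$B((0,N),\cdot)=+\infty$ gives $s=1$ at that candidate. The selected risk
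is therefore $150$ for every sample, whereas the oracle inequality would
bound it by $100+o(1)$.

Instead of discarding the values $\lambda>N/C$, one may keep them and add
$\Delta_\lambda(t,u)$ to the corresponding terms of the minimum defining
$B$. Our proof covers this variant: it suffices to write $R_\lambda$ for
$R'$ in the first family of functions $F$ of subsection
\ref{prooftwosided}, and to let $\lambda$ range over $G$ there.

\end{document}
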